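# Memory, Not Data Rate, Limits the Primal-Dual Algorithm under Monotone Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nekouei, Nair and Alpcan bounded the error decay exponent of the quantized primal-dual algorithm in terms of the data rate. We ask what happens when the quantizers are monotone, as every nearest-neighbour quantizer is. If the quantizers have at most $S$ joint memory states, the data rate in their bound can be replaced by $\log S$. For memoryless quantizers it therefore disappears. We then determine the optimal exponent, an infimum when $S\ge2$, for quadratic problems with independent constraints, a constant step size below the inverse of the largest curvature, and an initial density of bounded support. In the memoryless case the optimum is attained. For small step sizes it is attained by one-bit nearest-neighbour quantizers designed for the given problem. If agents of equal curvature have linearly independent constraint columns, these quantizers give strictly faster convergence than exact communication.

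## I. INTRODUCTION

Network utility maximization (NUM) [1] divides a resource allocation problem among agents, who adjust their own allocations, and a coordinator, called the *system*, which adjusts prices. In the primal-dual algorithm the two sides exchange these variables at every iteration. Over digital links, the exchanged values must be quantized.

Information-theoretic bounds on the resulting convergence speed treat a quantizer as an arbitrary map with a finite range. Most quantizers in use have one further property: a larger input never produces a smaller output. This paper shows that the property changes which resource limits the algorithm.

### Literature Survey

Using the entropy-power method of Nair and Evans [2], Nekouei, Nair and Alpcan [3] studied a quadratic problem with $M$ agents, $N$ constraints, curvatures $a_i<0$ and limiting step size $\mu$. They proved that the error $\epsilon_k$ satisfies

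$$\liminf_{k\to\infty}\frac1k\log \mathsf E\|\epsilon_k\|^2\ \ge\ \frac{2}{M+N}\Big(\sum_{i=1}^M\log(1+\mu a_i)-R_{\mathcal Q}\Big),\tag{1}$$

where $R_{\mathcal Q}$ is the average aggregate data rate. The journal version [4] extends (1) to strongly concave utilities and adaptive coders. For a class of zoom-in schemes, [4, Theorem 4] replaces $R_{\mathcal Q}$ by the logarithm of a lattice-point count. That is the closest rate-independent bound known to us. Neither paper shows that its bounds are attained.

Linearly convergent quantized algorithms are constructed in [5], [6]. Lin, Kostina and Hassibi [7] give asymptotically matching bounds for a class of single-worker gradient methods, in which the unquantized speed is the best possible. Fagnani and Zampieri [8] study the trade-off among memory states, quantization levels and performance in single-input quantized control.

Several of our ideas have precedents. Cheung and Piliouras [9] use volume growth to analyze unquantized min-max dynamics. Alternating updates remain invertible under rounding, as in integer lifting [10]. The updates here are simultaneous, which is why monotonicity is needed. The link between erasure and loss of phase-space volume goes back to Landauer [11]. Arnold, Crauel and Wihstutz [12] showed that noise can bring the top exponent of a linear system arbitrarily close to the mean of its eigenvalues. Our construction achieves a similar equalization with the classical baker's map. It steers along a large closed trajectory, in the spirit of Coron's return method [13].

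### Contributions

Under the standing assumptions of Section II, we prove the following.

1. For monotone quantizers with $S$ joint states, (1) holds with $\log S$ in place of $R_{\mathcal Q}$. A sharper bound holds when some agents are redundant (Theorem 1). The replacement is also valid for smooth concave utilities under convergent schemes (Theorem 2).
2. For quadratic utilities, a constant step size and bounded initial support, the bound of Theorem 1 is the exact infimum for every $S$. For $S=1$ the mean square error is matched within a constant factor at all times (Theorem 3).
3. If, in addition, the step size is small, one-bit nearest-neighbour quantizers are optimal among memoryless monotone quantizers of any rate. When no agent is redundant, they are strictly faster than the unquantized algorithm (Corollary 1).

Section II gives the model, Section III the results and Section IV an example. Section V concludes, and the appendices contain the proofs.

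## II. SYSTEM MODEL

Agent $i$ has utility $U_i(x^i)=\frac{a_i}{2}(x^i)^2+c_ix^i$ with $a_i<0$. The problem is

$$\text{maximize }\sum_{i=1}^M U_i(x^i)\quad\text{subject to }Ax=b,$$

where $A\in\mathbb R^{N\times M}$ has rank $N$ and columns $A_i$. Let $y^*=(x^*,\lambda^*)$ be the unique primal-dual solution. The quantized algorithm is

$$\begin{aligned}x^i_{k+1}&=x^i_k+\mu_k\big(U_i'(x^i_k)-A_i^\top q^\lambda_k\big),\\ \lambda_{k+1}&=\lambda_k+\mu_k\big(Aq^x_k-b\big),\end{aligned}\tag{2}$$

where $q_k^x$ and $q_k^\lambda$ are the quantized values of $x_k$ and $\lambda_k$. Write $y_k=(x_k,\lambda_k)$ and $\epsilon_k=y_k-y^*$. We assume throughout that:

- the step sizes $\mu_k$ converge to a limit $\mu$, and all of these lie in $(0,1/\max_i|a_i|)$;
- the initial condition $y_0$ has a probability density.

Put $\rho_i=1+\mu a_i\in(0,1)$. Norms are Euclidean and logarithms are natural.

### A. Structure of the Quantizers

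A quantizer is a Borel map $Q:\mathbb R^d\to\mathbb R^d$ with finite or countable range. It is *monotone* if

$$(Q(u)-Q(v))^\top(u-v)\ge0\quad\text{for all }u,v.$$

Every nondecreasing scalar quantizer is monotone, and so is any coordinatewise product of them. Nearest-neighbour quantizers are monotone in every dimension: add $\|u-Q(u)\|^2\le\|u-Q(v)\|^2$ to the same inequality with $u$ and $v$ exchanged.

*Definition 1:* An *$S$-state monotone scheme* specifies monotone quantizers $Q^x_{i,k,s}$ and $Q^\lambda_{k,s}$ for each time $k$ and each of $S$ states $s$, and sets

$$q^{x,i}_k=Q^x_{i,k,s_k}(x^i_k),\qquad q^\lambda_k=Q^\lambda_{k,s_k}(\lambda_k).$$

The joint state $s_k$ may be any Borel function of $y_0,\dots,y_k$. The scheme is *memoryless* if $S=1$. It is *optimum achieving* (OA) if $y_k\to y^*$ almost surely.

Memoryless schemes have the form defined in [3, Section II-A]. They include uniform quantizers on grids that shrink according to a fixed schedule. Coders whose memory grows without bound are not covered.

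Our lower bounds allow any rule for $s_k$. In our constructions the system computes $s_{k+1}$ from $(s_k,\lambda_k)$ and broadcasts it at time $k$, and all quantizers have a uniformly bounded number of levels. We call such schemes *finite-rate*.

As in [3], the problem data are fixed and only $y_0$ is random. Codebooks may depend on the data, and ours are centred at $y^*$. Some dependence of this kind is unavoidable. By (2), an OA scheme has $q_k^\lambda\to\lambda^*$. If $q_k^\lambda$ has at most $K$ possible values at each time, then one scheme can be OA for at most $K$ values of $\lambda^*$.

### B. Redundant Agents

Group the agents by curvature. In each group, choose a maximal subset whose columns $A_i$ are linearly independent, and let $I$ be the union of these subsets. Agents outside $I$ are *redundant*. There are none if, for example, the curvatures are distinct and the columns are nonzero. Define

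$$n=|I|+N,\qquad \Gamma=-\sum_{i\in I}\log\rho_i,$$

and let $\kappa$ be the number of distinct curvatures in $I$. These numbers do not depend on the choices made.

## III. CONVERGENCE ANALYSIS

*Definition 2 ([3]):* The *error decay exponent* (EDE) of a scheme is $\liminf_{k\to\infty}\frac1k\log\mathsf E\|\epsilon_k\|^2$.

Our results concern the quantity

$$E_S=\max\Big\{-\frac{2(\Gamma+\log S)}{n},\ \ 2\max_{h\notin I}\log\rho_h\Big\},\tag{3}$$

where an empty maximum is $-\infty$. Without redundant agents,

$$E_S=\frac{2}{M+N}\Big(\sum_{i=1}^M\log(1+\mu a_i)-\log S\Big).\tag{4}$$

In general $E_S$ is at least the right side of (4), because a maximum is at least a weighted average.

**Theorem 1:** There is a constant $c>0$, depending only on the problem and the law of $y_0$, such that every $S$-state monotone scheme satisfies

$$\mathsf E\|\epsilon_k\|^2\ge c\Big(S^{-k}\prod_{t<k}\prod_{i\in I}(1+\mu_ta_i)\Big)^{2/n}\quad\text{for all }k.\tag{5}$$

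Its EDE is at least $E_S$. Moreover, $\liminf_k\frac1k\log\|\epsilon_k\|^2\ge E_S$ almost surely.

*Proof:* See Appendix I. ∎

The coupling in (2) is skew-symmetric, and together with monotonicity this makes each update injective. The messages can therefore cut and rearrange the set of possible states, but they cannot place one piece on top of another. Volume is lost only through the agents' curvature and through switching among the $S$ states.

The number of quantization levels plays no role in Theorem 1. In particular, no memoryless monotone scheme of positive rate attains (1). By conditioning, the theorem also covers stochastic rounding and dithering whose randomness is independent of $y_0$.

The same mechanism operates for the nonlinear utilities studied in [4].

**Theorem 2:** Replace the quadratic utilities by concave $C^2$ functions, and let $y^*$ be a primal-dual solution. Suppose that the positive step sizes converge to $\mu$, that $1+\mu_kU_i''>0$ everywhere, and that $1+\mu U_i''(x^{i*})>0$. Then every OA $S$-state monotone scheme has EDE at least

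$$\frac{2}{M+N}\Big(\sum_{i=1}^M\log\big(1+\mu U_i''(x^{i*})\big)-\log S\Big).$$

*Proof:* See Appendix I. ∎

### A. Optimal Quantization Schemes

We return to quadratic utilities. Theorem 1 constrains the volume of the set of possible states. To match it, a scheme must shrink that set equally in all directions without wasting volume. The dual coordinates do not contract by themselves, so their uncertainty has to be passed to the agents.

Our schemes keep the state in a box. They repeatedly cut its longest side into $L$ slabs and stack the slabs along its shortest side. There are two obstacles: a broadcast price moves all agents at once, and monotonicity restricts the direction of every move. Appendix II shows that the stacking can nevertheless be done exactly, in a number of iterations independent of $L$.

**Theorem 3:** Let $\mu_k\equiv\mu$.

(i) Suppose $y_0$ has bounded support, and let $L>e^{(4\kappa+8)\Gamma}$ be an integer. There are a memoryless monotone scheme with at most $L$ levels per quantizer and a constant $C$ such that, almost surely,
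$$\|\epsilon_k\|^2\le Ce^{kE_1}\quad\text{for all }k.$$
If $(4\kappa+8)\Gamma<\log2$, every quantizer can be taken to be a nearest-neighbour quantizer with at most two codepoints.

(ii) Suppose $y_0$ has bounded support, $S\ge2$ and $\eta>0$. There are a finite-rate $S$-state monotone scheme and a constant $C$ such that, almost surely, $\|\epsilon_k\|^2\le Ce^{k(E_S+\eta)}$ for all $k$.

(iii) Suppose all moments of $y_0$ are finite, as in the Gaussian case. There is a finite-rate memoryless monotone OA scheme whose EDE equals $E_1$.

*Proof:* See Appendix II. ∎

Thus, for a constant step size and bounded initial support, the infimum of the EDE over $S$-state monotone schemes is exactly $E_S$. The one-bit condition in (i) holds for all sufficiently small $\mu$, because $\Gamma\to0$ as $\mu\to0$. Part (iii) concerns the lower limit in Definition 2, and we do not claim that the limit exists there.

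**Corollary 1:** Suppose that $\mu_k\equiv\mu$, that $y_0$ has bounded support, and that no agent is redundant. With $\Phi=\operatorname{diag}(\rho_i)$, the EDE of the unquantized algorithm is at least

$$E_1+\frac{2}{M+N}\log\det\big(I_N+\mu^2A\Phi^{-1}A^\top\big)>E_1.$$

Hence the schemes of Theorem 3(i) converge strictly faster than the unquantized algorithm with the same step size.

*Proof:* The unquantized error is $W^k\epsilon_0$, where

$$W=\begin{bmatrix}\Phi&-\mu A^\top\\ \mu A&I_N\end{bmatrix},\qquad \det W=\det\Phi\,\det(I_N+\mu^2A\Phi^{-1}A^\top).$$

The matrix $\mathsf E[\epsilon_0\epsilon_0^\top]$ is positive definite. Hence, for some $c>0$,
$$\mathsf E\|W^k\epsilon_0\|^2\ge c\|W^k\|^2\ge c(\det W)^{2k/(M+N)}.$$
The gap is strict because $A\Phi^{-1}A^\top$ is positive definite. ∎

## IV. NUMERICAL RESULTS

Take $M=2$, $N=1$, $(a_1,a_2)=(-1,-2)$, $A=[0.1\ \ 0.1]$ and $\mu=0.01$, with bounded initial support. Then $\Gamma\approx0.03025$ and $(4\kappa+8)\Gamma\approx0.484<\log2$. The eigenvalues of $W$ are $1+\mu z$, where $z(z+1)(z+2)+0.01(2z+3)=0$. The slowest corresponds to $z\approx-0.01519$. The following values are computed from the formulas above.

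| Setting | Exponent |
|---|---|
| Exact communication | $-0.000304$ |
| Optimal memoryless one-bit nearest-neighbour scheme | $-0.0202$ |
| Optimal memoryless monotone scheme of any rate | $-0.0202$ |
| Infimum over two-state monotone schemes | $-0.482$ |
| Bound (1) at one bit per link | $-1.41$ |

One-bit rounding improves on exact communication by a factor of about 66 in the exponent. Further bits on the links give no improvement, whereas one bit of memory gives another factor of about 24. These comparisons are asymptotic, and the constants in Theorem 3 can be large.

## V. CONCLUSION

Under monotone quantization, the number of memory states takes the place of the data rate in the entropy-power bound. For quadratic problems with a constant step size and bounded initial support, the resulting bound is exact once redundant agents are accounted for. We have not determined the smallest data rate that achieves the optimal exponent, or whether the infimum is always attained when $S\ge2$.

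## APPENDIX I: PROOFS OF THEOREMS 1 AND 2

**Lemma 1:** Suppose that each map $H_i(x)=x+\mu_kU_i'(x)$ is strictly increasing. Then, for fixed $k$ and $s_k$, the update (2) is injective.

*Proof:* Take two points with the same image, and let $\Delta$ denote differences between them. Then
$$\Delta H=\mu_kA^\top\Delta q^\lambda,\qquad \Delta\lambda=-\mu_kA\Delta q^x,$$
and therefore
$$\sum_i\Delta q^{x,i}\,\Delta H_i+(\Delta q^\lambda)^\top\Delta\lambda=0.$$
Every term is nonnegative, and the $i$th term is positive if $\Delta q^{x,i}\ne0$. Hence $\Delta q^x=0$. This gives, in turn, $\Delta\lambda=0$, $\Delta q^\lambda=0$, $\Delta H=0$ and $\Delta x=0$. ∎

**Lemma 2:** Let $\zeta_{k+1}=F_{k,s_k}(\zeta_k)$ in $\mathbb R^d$, where $s_k$ takes at most $S$ values. Suppose that each $F_{k,s}$ is injective. Suppose also that $F_{k,s}-G_k$ is Borel with countable range, where $G_k$ is an injective $C^1$ map with Jacobian determinant $j_k>0$. Put $J_k=\prod_{t<k}j_t(\zeta_t)$. If an event $\mathcal G$ satisfies $\mathsf P(\mathcal G,\zeta_0\in B)\le D\operatorname{vol}B$ for all Borel sets $B$, then

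$$\mathsf E[J_k;\ \mathcal G,\ \zeta_k\in B]\le DS^k\operatorname{vol}B\quad\text{for all }k\text{ and }B.\tag{6}$$

*Proof:* Change variables on each cell where $F_{k,s}-G_k$ is constant. The images of the cells are disjoint, so $\int_{F_{k,s}^{-1}B}j_k\le\operatorname{vol}B$. If (6) holds at time $k$, then its left side at time $k+1$ is at most
$$\sum_s\mathsf E\big[J_kj_k(\zeta_k);\ \mathcal G,\ \zeta_k\in F_{k,s}^{-1}B\big]\le\sum_sDS^k\int_{F_{k,s}^{-1}B}j_k\le DS^{k+1}\operatorname{vol}B.\qquad∎$$

*Proof of Theorem 1:* For $h\notin I$, write $A_h=\sum_i\beta_{hi}A_i$, where the sum runs over $i\in I$ with $a_i=a_h$. Set
$$z^h_k=(x^h_k-x^{h*})-\sum_i\beta_{hi}(x^i_k-x^{i*}).$$
The price terms cancel in (2), so

$$z^h_{k+1}=(1+\mu_ka_h)z^h_k.\tag{7}$$

Since $z_0^h\neq0$ almost surely, the second entry of (3) is a lower bound on both the mean square and the almost sure exponent.

Let $\zeta_k\in\mathbb R^n$ consist of the errors of the agents in $I$ and of the dual variables. The pair $(\zeta_k,z_k)$ is an invertible linear function of $\epsilon_k$, and $\|\zeta_k\|\le\|\epsilon_k\|$. Let $\mathcal G_D$ be the event that the conditional density of $\zeta_0$ given $z_0$, evaluated at $\zeta_0$, is at most $D$. Then $\mathsf P(\mathcal G_D)\to1$ as $D\to\infty$.

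Given $z_0$, the sequence $z_k$ is deterministic. For each state $s_k$, the map $\zeta_k\mapsto\zeta_{k+1}$ is then injective, by Lemma 1 and (7). Lemma 2 applies conditionally, with the deterministic weight $J_k=\prod_{t<k}\prod_{i\in I}(1+\mu_ta_i)$. Put $r_k=(S^{-k}J_k)^{1/n}$, and let $\omega_n$ be the volume of the unit ball. Averaging over $z_0$ gives

$$\mathsf P(\mathcal G_D,\ \|\zeta_k\|\le\theta r_k)\le D\omega_n\theta^n\quad\text{for all }\theta>0.\tag{8}$$

Choose $D$ with $\mathsf P(\mathcal G_D)\ge3/4$, and $\theta$ with $D\omega_n\theta^n=1/4$. Then (5) holds with $c=\theta^2/2$. Since $\frac2k\log r_k\to-2(\Gamma+\log S)/n$, the bound on the EDE follows. For the almost sure bound, take $\theta=k^{-2}$ in (8), apply the Borel–Cantelli lemma, and let $D\to\infty$. ∎

*Proof of Theorem 2:* Put $d=M+N$ and $\Gamma'=-\sum_i\log(1+\mu U_i''(x^{i*}))$. By Lemma 1, we may apply Lemma 2 to $y_k$, with $\mathcal G_D$ the event that the initial density at $y_0$ is at most $D$. The OA property gives $\frac1k\log J_k\to-\Gamma'$ almost surely.

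For $\eta>0$, define $r_k$ by $r_k^d=S^{-k}e^{-(\Gamma'+2\eta)k}$. By (6),
$$\mathsf P\big(\mathcal G_D,\ J_k\ge e^{-(\Gamma'+\eta)k},\ \|\epsilon_k\|\le r_k\big)\le D\omega_de^{-\eta k}.$$
Apply the Borel–Cantelli lemma and let $D\to\infty$. Almost surely, $\|\epsilon_k\|>r_k$ for all large $k$. Hence $\mathsf E\|\epsilon_k\|^2\ge r_k^2/2$ for all large $k$. Letting $\eta\to0$ completes the proof. ∎

## APPENDIX II: PROOF OF THEOREM 3

### A. Normalization

Each redundant agent transmits the constant $x^{h*}$. By (7), it suffices to control $\zeta_k$. From now on, $A$ and $\Phi=\operatorname{diag}(\rho_i)$ are restricted to $I$, and $\zeta=(x,\lambda)$ denotes errors. With $f=\mu(q^\lambda-\lambda^*)$ and $g=\mu(q^x-x^*)$, the update is

$$x^+=\Phi x-A^\top f(\lambda),\qquad\lambda^+=\lambda+Ag(x).\tag{9}$$

The restricted matrix $A$ has rank $N$ and no zero column. We choose an orthonormal basis of $\mathbb R^N$ in which every entry of $A$ is nonzero. This choice does not affect monotonicity or the nearest-neighbour property.

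Let $A^\dagger$ be a right inverse of $A$, and put $\Lambda=\operatorname{diag}(\Phi,I_N)$. Let $B(\delta)$ be the open box centred at the origin with side lengths $\delta\in(0,\infty)^n$. An *idle* step has $f=0$ and $g=0$. By Lemma 2, applied as in Appendix I, every $\zeta_k$ has a density. We may therefore ignore null sets of states.

### B. Realizing a Baker's Map

**Lemma 3:** Let $\alpha$ and $\beta$ be two coordinates, one primal and one dual, in either order. Let $L\ge2$ be an integer and $\tau=2\kappa+4$. Obtain $\delta'$ from $\delta$ by dividing $\delta_\alpha$ by $L$ and multiplying $\delta_\beta$ by $L$. There are $\tau$ consecutive steps of (9), using memoryless monotone quantizers with at most $L$ levels, such that:

(a) almost every point of $B(\delta)$ is sent into $\Lambda^\tau B(\delta')$;

(b) $f$ and $g$ have norm at most $CL\max\delta$ on every input;

(c) if $L$ is odd, $f$ and $g$ vanish at states of norm less than $\min\delta/(CL)$;

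(d) if $L=2$, all the quantizers are nearest-neighbour quantizers.

The constant $C$ depends only on $A$ and $\Phi$.

*Proof:* Put $\Delta=\max\delta$. Constants implied by $O(\cdot)$ depend only on $A$ and $\Phi$. Let $i$ be the primal and $j$ the dual member of $\{\alpha,\beta\}$.

*Step 1: Moving slabs rigidly.* Let $P$ be the box $B(\delta)$ with side $\alpha$ divided by $L$. Let
$$\mathcal D_L=\Big\{-\tfrac{L-1}2,\ -\tfrac{L-3}2,\ \dots,\ \tfrac{L-1}2\Big\},$$
and let $[z]_L$ be the point of $\mathcal D_L$ nearest to $z$. Fix $v_0=\pm(\delta_\alpha/L)e_\alpha$, with the sign to be chosen in Step 3. Almost every point of $B(\delta)$ has the form $p+dv_0$ with $p\in P$ and $d\in\mathcal D_L$. We will maintain

$$\zeta_t=\Lambda^tp+dv_t,\tag{10}$$

where the *displacement* $v_t=(v_t^x,v_t^\lambda)$ does not depend on $p$ or $d$.

Call $u\in\mathbb R^N$ *admissible* at time $t$ if $u=0$, or if $|u^\top p^\lambda|<u^\top v^\lambda_t/2$ for all $p\in P$. Call $w\in\mathbb R^{I}$ *admissible* if, whenever $w^h\neq0$, the number $v_t^{x,h}$ has the sign of $w^h$ and has modulus at least side $h$ of $\Lambda^tP$. For admissible inputs, set

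$$f(\lambda)=u\Big[\frac{u^\top\lambda}{u^\top v^\lambda_t}\Big]_L,\qquad g^h(x^h)=w^h\Big[\frac{x^h}{v_t^{x,h}}\Big]_L,\tag{11}$$

using the zero map when the corresponding input is zero. These maps are monotone. At the state (10) they output $du$ and $dw$. Hence (10) persists, with
$$v_{t+1}=\Lambda v_t+(-A^\top u,\ Aw).$$

For odd $L$, the maps (11) vanish on $\Lambda^tP$, which gives (c). For $L=2$ and $u\ne0$, the dual quantizer chooses between $\lambda^*\pm u/(2\mu)$ according to the side of their bisecting hyperplane on which its input lies. The same holds for the agents, and constant quantizers have a single codepoint. This gives (d).

It remains to steer $v_0$ to $v_\tau=\pm\delta_\beta\Lambda^\tau e_\beta$ by admissible inputs of size $O(\Delta)$. Property (b) is then immediate, and (a) follows from $\zeta_\tau=\Lambda^\tau(p\pm d\delta_\beta e_\beta)$.

*Step 2: Steering the displacement.* Put $r=\kappa+1$, and let $\ell$ be the side of $P$ in the dual coordinate $j$. We claim that $2r+1$ admissible steps, with inputs of size $O(\Delta)$, can take $(\xi,\psi)$ to $(\xi',\psi')$, provided that both have norm $O(\Delta)$ and

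$$\psi^j\ge\ell,\qquad(-1)^r\psi'^j\ge\ell.\tag{12}$$

The system and the agents act alternately, with inputs $u_0,w_0,u_1,\dots,w_{r-1},u_r$. Define
$$\pi(z)=(z-1)\prod_\rho(z-\rho^2)=\sum_{t=0}^r\pi_tz^{r-t},$$
where $\rho$ runs over the $\kappa$ distinct diagonal entries of $\Phi$. All roots are positive, so $(-1)^t\pi_t>0$. Take
$$u_t=K\pi_te_j+\tilde u_t,\qquad\tilde u_0=\tilde u_r=0,$$
with $K>0$ to be chosen. Just after $u_t$ is applied, the primal displacement is
$$\xi_t=\Phi^{2t+1}\xi-\sum_{l\le t}\Phi^{2(t-l)}A^\top u_l.$$

Since $\pi(\Phi^2)=0$, the terms containing $K$ cancel in $\xi_r$. On a curvature group $G$ with diagonal entry $\rho$, the equation $\xi_r=\xi'$ prescribes the value of
$$A_G^\top\sum_{l=1}^{\kappa}\rho^{2(r-l)}\tilde u_l.$$
The map $A_G^\top$ is onto, because the columns in $G$ are independent. The $\kappa\times\kappa$ Vandermonde matrix $(\rho^{2(r-l)})_{\rho,l}$ is invertible. We can therefore solve $\xi_r=\xi'$ with $\tilde u_l=O(\Delta)$, independently of $K$.

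Put $m=A^\top e_j$, a vector with no zero entry. For $t<r$,
$$\xi_t^h=-Km_h\sum_{l\le t}\pi_l\rho_h^{2(t-l)}+O(\Delta).$$
By synthetic division, the sum is the coefficient of $z^{r-1-t}$ in $\pi(z)/(z-\rho_h^2)$. This quotient also has only positive roots, so the coefficient is nonzero and has sign $(-1)^t$. Also, $u_t/\|u_t\|\to(-1)^te_j$ as $K/\Delta\to\infty$, and $e_j^\top Am=\|m\|^2$. Taking $K=C_1\Delta$ with $C_1$ large therefore ensures

$$(-1)^{t+1}\operatorname{sgn}(m_h)\,\xi_t^h\ge\Delta\quad(0\le t<r,\ h\in I),\tag{13}$$

$$(-1)^tu_t^\top Am\ge\tfrac12\|m\|^2\|u_t\|\quad(0<t<r).\tag{14}$$

Now take $K'=C_2\Delta$ and set
$$w_0=-K'm,\qquad w_t=2(-1)^{t+1}K'm\quad(0<t<r-1),$$
$$w_{r-1}=(-1)^rK'm+A^\dagger(\psi'-\psi).$$
For large $C_2$, each $w_t^h$ has sign $(-1)^{t+1}\operatorname{sgn}m_h$. Thus $w_t$ is admissible by (13).

The dual displacement at the moment when $u_t$ is applied is
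$$\psi_0=\psi,\qquad\psi_t=\psi+(-1)^tK'Am\quad(0<t<r),\qquad\psi_r=\psi'.$$
For large $C_2$ and $0<t<r$, (14) gives $u_t^\top\psi_t\ge\sqrt N\Delta\|u_t\|$. These $u_t$ are admissible because $\|p^\lambda\|<\sqrt N\Delta/2$. Finally, $u_0$ and $u_r$ are positive multiples of $e_j$ and $(-1)^re_j$, respectively, so they are admissible by (12). This proves the claim.

*Step 3: The two directions.* Note that $\tau=2r+2$, and put $K_0=\Delta/|m_i|$.

If $\alpha$ is primal, let $\sigma=\operatorname{sgn}m_i$ and start from $v_0=(\sigma(\delta_i/L)e_i,0)$. Apply the admissible input $w=\sigma K_0e_i$. The dual displacement now has $j$th entry $\Delta\ge\ell$. Step 2 takes the displacement to $(0,(-1)^r\ell e_j)$. Here $\ell=\delta_\beta$, as required.

If $\alpha$ is dual, let $\sigma=-(-1)^r\operatorname{sgn}m_i$ and start from $v_0=(0,\ell e_j)$. Step 2 takes the displacement to
$$\big(\sigma\rho_i^{\tau-1}\delta_ie_i,\ -\sigma K_0A_i\big),$$
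whose $j$th dual entry is $(-1)^r\Delta$. At time $\tau-1$, side $i$ of $\Lambda^{\tau-1}P$ is $\rho_i^{\tau-1}\delta_i$. The input $w=\sigma K_0e_i$ is therefore admissible, and it gives $v_\tau=(\sigma\rho_i^\tau\delta_ie_i,0)$. ∎

### C. Using the Memory

**Lemma 4:** Let $S\ge2$ and $T\ge1$. In $T+1$ steps, an $S$-state monotone scheme can send almost every point of $B(\delta)$ into $\Lambda^{T+1}B(\delta')$, where $\delta'$ is $\delta$ with its first dual side divided by $S^T$. The outputs have size $O(\max\delta)$.

*Proof:* Let $\ell$ be that side, label the states by $\mathcal D_S$, and let $\nu_0$ be the initial value of $\lambda^1$. Define
$$s_t=[S^t\nu_{t-1}/\ell]_S,\qquad\nu_t=\nu_{t-1}-s_t\ell S^{-t}.$$
By induction, $|\nu_t|\le\ell S^{-t}/2$.

Use $f=0$ throughout. Step $0$ is idle, and the system announces $s_1$. At step $t=1,\dots,T$, use $g=-s_t\ell S^{-t}A^\dagger e_1$. For each state this map is constant, and hence monotone. It changes $\lambda^1$ from $\nu_{t-1}$ to $\nu_t$ and leaves the other dual coordinates unchanged. During that step the system knows $\nu_{t-1}$ and $s_t$, so it can announce $s_{t+1}$. ∎

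### D. Proof of Parts (i) and (ii)

Start with a box containing the support of $\zeta_0$, and proceed in rounds. At the start of a round, choose distinct coordinates $\alpha$ and $\beta$ whose sides are longest and shortest, respectively.

In $2\tau$ steps, move a factor $L$ from side $\alpha$ to side $\beta$. If both coordinates are primal or both are dual, apply Lemma 3 twice, through a coordinate of the other type. Otherwise apply it once and idle for $\tau$ steps. If $S\ge2$, finish the round with Lemma 4.

A round has length $\theta=2\tau$ when $S=1$, and $\theta=2\tau+T+1$ otherwise. The sequence of boxes is deterministic, so following this schedule requires no memory.

Let $\chi=\log\delta$, taken coordinatewise. One round changes $\chi$ to
$$\chi^+=\chi-\phi-(\log L)(e_\alpha-e_\beta),$$
where $\phi$ is a fixed nonnegative vector whose entries sum to $\Omega=\theta\Gamma+T\log S$. The mean of $\chi$ thus falls by $\Omega/n$ in every round.

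Let $\tilde\chi$ be $\chi$ minus its mean, and let $o=\chi_\alpha-\chi_\beta$. Then $o\ge\|\tilde\chi\|/\sqrt n$ and $-\tilde\chi^\top\phi\le\Omega o$. Consequently,
$$\|\tilde\chi^+\|^2\le\|\tilde\chi\|^2-2(\log L-\Omega)\,o+(\Omega+2\log L)^2.$$

Choose $L$ with $\log L>\Omega$. Then $\|\tilde\chi\|$ decreases whenever it is large, and it changes by a bounded amount in each round. It therefore stays bounded. Hence all sides of the box remain within constant factors of $e^{-\gamma k}$, where $\gamma=\Omega/(n\theta)$. The output bounds in Lemmas 3 and 4 control the state within each round, so almost surely
$$\|\zeta_k\|\le Ce^{-\gamma k}\quad\text{for all }k.$$

For $S=1$ we have $\gamma=\Gamma/n$ and $\Omega=(4\kappa+8)\Gamma$. Together with (7) and Lemma 3(d), this proves (i). For $S\ge2$ we have $\gamma\to(\Gamma+\log S)/n$ as $T\to\infty$. Together with (7), this proves (ii).

### E. Proof of Part (iii)

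Construct the memoryless scheme above for the cube of side $1$, with $L$ odd, and let $\Sigma_X$ be its dilation by a factor $X$. Put $\gamma=\Gamma/n$. By the preceding proof and Lemma 3(b) and (c), there is a constant $C\ge1$, independent of $X$, such that under $\Sigma_X$:

1. almost every start in the cube of side $X$ satisfies $\|\zeta_t\|\le CXe^{-\gamma t}$;
2. every start satisfies $\|\zeta_t\|\le\|\zeta_0\|+CX$;
3. all outputs at time $t$ vanish if $\|\zeta_t\|<Xe^{-\gamma t}/C$.

The norm cannot increase before the first nonzero output. Properties 1 and 3 therefore give

$$\sup_t\|\zeta_t\|\le C^2\|\zeta_0\|\quad\text{for almost every start in the cube.}\tag{15}$$

Run the algorithm in epochs $l=1,2,\dots$. Epoch $l$ uses $\Sigma_{X_l}$ for $K_l$ steps, where $X_l=e^{K_l/l}$. Choose each $K_l$ so large that
$$K_l\ge l\sum_{t<l}K_t,\qquad X_l\ge4C\sum_{t<l}X_t,$$
$$\mathsf E\big[(\|\zeta_0\|+2CX_l)^2;\ \|\zeta_0\|\ge X_l/4\big]\le X_l^{-2\gamma l}=e^{-2\gamma K_l}.$$
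The last condition can be met because all moments of $\zeta_0$ are finite.

If $\|\zeta_0\|<X_l/4$, property 2 places the state inside the cube at the start of epoch $l$. That epoch ends at a time $k_l\le(1+1/l)K_l$, and properties 1 and 2 give
$$\mathsf E\|\zeta_{k_l}\|^2\le(C^2X_l^2+1)e^{-2\gamma K_l}.$$
Together with (7), this shows that the EDE is at most $E_1$. Theorem 1 gives equality.

Almost surely, $\|\zeta_0\|<X_l/4$ for all large $l$. For those $l$ we have $\|\zeta_{k_l}\|\le CX_le^{-\gamma K_l}$, which tends to zero. By (15), the norm stays at most $C^2\|\zeta_{k_l}\|$ throughout the next epoch. Hence the scheme is OA. ∎
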